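# The Trade-off between Gradient Differences and Substitution Depth for Sparse Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li's successive element correction algorithm refreshes a sparse Hessian approximation one column group at a time, lets the groups overlap, and avoids substitution. We determine how few groups such a scheme can use in the worst case, and how much each stage of substitution saves. Suppose that every row has at most $\Delta$ off-diagonal nonzeros, and that every element must be computed from a single difference equation in one unknown, within $r$ stages. For the worst pattern, the least number of groups is
$$(1+o(1))\,\frac{\Delta\ln^{(r)}\Delta}{2\ln^22}\qquad\text{as }\ln^{(r)}\Delta\to\infty,$$
where $\ln^{(r)}$ is the $r$-fold logarithm. The lower bound allows arbitrary overlapping groups chosen with full knowledge of the pattern. It follows that the number of stages needed to treat all these patterns with $O(\Delta)$ groups is $\ln^*\Delta+O(1)$. For interval graph patterns, which include band matrices, we show that overlap gives a direct method no advantage.

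**Key Words.** unconstrained optimization, sparsity, Hessian, finite differences, substitution, lower bounds.

**AMS(MOS) subject classification.** 65K10, 65D25, 05C80

## 1. Introduction.

We are concerned with the problem
$$\min_{x\in R^n}f(x),\tag{1.1}$$
where the gradient $g$ can be evaluated and the Hessian $H$ has a known sparsity pattern. Newton-like methods for (1.1) need a symmetric approximation $B=[b_{ij}]$ to $H$ with this pattern. Let $G$ be the graph on $\{1,\dots,n\}$ whose edges are the off-diagonal nonzero positions, and let $N[i]$ consist of $i$ and its neighbors. An *element* is an unordered pair $\{i,j\}$ with $j\in N[i]$, the case $i=j$ included.

Given groups of columns $c_1,\dots,c_p$, put $d^l=\sum_{j\in c_l}e_j$ and $z^l=(g(x+hd^l)-g(x))/h$. Each group costs one gradient evaluation and supplies the equations
$$\sum_{j\in c_l\cap N[i]}b_{ij}=z^l_i,\qquad i=1,\dots,n.\tag{1.2}$$
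Powell and Toint [19] introduced two ways of using them. A direct method reads every element from an equation with one term. A substitution method may first subtract elements that are already known. It can use fewer groups, but errors accumulate along the chains of substitutions.

When the groups form a partition, these methods correspond to star coloring [8] and acyclic coloring [7]. There are patterns of maximum degree $\Delta$ for which they need $\Omega(\Delta^{3/2}/\ln^{1/2}\Delta)$ groups [10] and $\Omega(\Delta^{4/3}/\ln^{1/3}\Delta)$ groups [2], respectively.

Li [15] bases his successive element correction algorithm on the direct method. It differences one group per iteration and has R-order at least $\tau_p$, the positive root of $t^p-t^{p-1}-1=0$. He also enlarges the groups so that they overlap, although his $p$ remains the size of the original partition. This raises two questions. How far can overlap reduce $p$? How much further can $p$ fall if only short chains of substitutions are admitted?

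**DEFINITION 1.1.** *Let $c_1,\dots,c_p$ be arbitrary sets of columns, and let $U_0$ be the set of all elements. Equation $(i,l)$ determines $\{i,j\}$ at stage $s+1$ if $j$ is the only index in $c_l$ with $\{i,j\}\in U_s$. Removing all such elements from $U_s$ gives $U_{s+1}$. The groups are a cover of depth $r$ if $U_r=\emptyset$.*

Covers of depth one are the direct methods; see McCormick [16] for a classification of these. Only the supports of the directions enter the definition, so unequal step lengths change nothing. An induction on $s$ shows that adding groups can only shrink each $U_s$.

Overlap already helps for the pattern
$$\begin{bmatrix}\times&\times&0&0&\times\\ \times&\times&\times&0&0\\0&\times&\times&\times&0\\0&0&\times&\times&\times\\ \times&0&0&\times&\times\end{bmatrix}.$$
Here a direct method based on a partition needs four groups, while $\{1,3\},\{2,4\},\{3,5\}$ is a cover of depth one.

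Let $P_r(\Delta)$ be the least $p$ such that every graph of maximum degree at most $\Delta$, of any order, has a cover of depth $r$ with $p$ groups. Write $\ln^{(r)}$ for the $r$-fold logarithm and $\ln^*x$ for the least $r$ with $\ln^{(r)}x\le1$.

**THEOREM 1.2.** *For every $\epsilon>0$ there is a constant $y_\epsilon$ such that, whenever $r\ge1$ and $y=\ln^{(r)}\Delta\ge y_\epsilon$,*
$$(1-\epsilon)\frac{\Delta y}{2\ln^22}\le P_r(\Delta)\le(1+\epsilon)\frac{\Delta y}{2\ln^22}.\tag{1.3}$$

Thus each stage of substitution applies one more logarithm, and the constant is the same at every depth.

**COROLLARY 1.3.** *For each sufficiently large constant $C$, the least $r$ with $P_r(\Delta)\le C\Delta$ is $\ln^*\Delta+O_C(1)$.*

*Proof.* Take $\epsilon=1/2$ and $C\ge2e^{y_\epsilon}$. If $\ln^{(r)}\Delta\ge2C$, then (1.3) gives $P_r(\Delta)>C\Delta$. The largest $r$ with $\ln^{(r)}\Delta\ge y_\epsilon$ has $\ln^{(r)}\Delta<e^{y_\epsilon}$, so that $P_r(\Delta)\le C\Delta$. ∎

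The closest earlier results concern depth one. Without symmetry, that case is essentially the radio network problem of Alon, Bar-Noy, Linial and Peleg [1], to whom the order $\Delta\ln\Delta$ is due. The constant $\ln^22$, and its derivation from a correlation inequality, come from group testing; see Mézard and Toninelli [17] and Coja-Oghlan et al. [6]. We use their averaging argument, and the device in [6] of discarding items that lie in too many tests. In those papers the tests are fixed before the random input is drawn. Here the groups may depend on the whole graph, and the rows pass information to one another at every stage.

The stages of Definition 1.1 are a form of parallel peeling, which is analyzed for random hypergraphs in [13]. Iterated logarithms are familiar from trade-offs between rounds and communication [21] and from parallel load balancing [14]. We know of no earlier lower bound of the form (1.3) for substitution.

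The restriction to one equation at a time matters. If systems of equations may be solved, $\Delta+1$ generic directions suffice [18]; see [4, 20] for recent results in that model.

Section 2 relates covers to Li's algorithm. Section 3 proves the upper bound in (1.3), and section 4 proves the lower bound, which is the main part of the paper. We use the Lovász local lemma, Harris's inequality and Chernoff's bounds in their standard forms [3].

## 2. Element correction with overlapping groups.

Given a cover, fix for each element one equation that determines it. Carrying out the stages defines a linear map $\Phi$ with $\Phi(Bd^1,\dots,Bd^p)=B$ for every symmetric $B$ with pattern $G$.

**ALGORITHM 2.1.** *Given a cover, $x^0$, and a nonsingular symmetric $B^0$ with pattern $G$, set $z^l=B^0d^l$ for all $l$ and $x^1=x^0-(B^0)^{-1}g(x^0)$. For $k=1,2,\dots$, while $g(x^k)\ne0$:*

1. *Take $l\equiv k\pmod p$ and choose $h^k\ne0$.*
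2. *Replace $z^l$ by $(g(x^k+h^kd^l)-g(x^k))/h^k$.*
3. *Set $B^k=\Phi(z^1,\dots,z^p)$ and $x^{k+1}=x^k-(B^k)^{-1}g(x^k)$.*

Li's convergence argument carries over.

**PROPOSITION 2.1.** *Suppose that $g(x^*)=0$, $H(x^*)$ is nonsingular, $H$ is Lipschitz near $x^*$, and $|h^k|\le C\|g(x^k)\|$. If $x^0$ and $B^0$ are close enough to $x^*$ and $H(x^*)$, then Algorithm 2.1 reaches $x^*$ or converges to it with R-order at least $\tau_p$.*

*Proof.* Let $\eta_k=\|x^k-x^*\|$. By linearity,
$$\|B^k-H(x^*)\|=O\big(\max_l\|z^l-H(x^*)d^l\|\big).$$
A quotient formed at iteration $j$ contributes $O(\eta_j)$ to this maximum. By induction $B^k$ stays close to $H(x^*)$ and $\eta_{k+1}\le\eta_k/2$. For $k\ge p$ it follows that $\eta_{k+1}=O(\eta_k\eta_{k-p+1})$. This recurrence gives the order $\tau_p$, as in [15, Theorem 3.2]. ∎

With two gradients per iteration, the efficiency index guaranteed by this estimate is $\frac12\ln\tau_p\sim(\ln p)/(2p)$. With partitions, the guarantee can be as small as $O((\ln\Delta/\Delta)^{3/2})$. By Theorem 1.2, its worst-case value with optimal covers of depth $r$ is
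$$(\ln^22+o(1))\,\frac{\ln\Delta}{\Delta\ln^{(r)}\Delta}\qquad\text{as }\ln^{(r)}\Delta\to\infty.\tag{2.1}$$
In particular, direct correction attains $(\ln^22+o(1))/\Delta$.

This gain cannot appear on the band, arrow and tadpole patterns of [15]. They are interval graphs: there are closed intervals $I_j$ such that $j\in N[i]$ exactly when $I_i$ meets $I_j$.

**PROPOSITION 2.2.** *If an interval graph has a cover of depth one with $p$ groups, then it has such a cover that is a partition into at most $p$ groups.*

*Proof.* Let $R_j$ be the set of rows $i$ for which some group meets $N[i]$ in $j$ alone. Then $j\in R_j$, and each edge $\{i,j\}$ has $i\in R_j$ or $j\in R_i$. Say that distinct columns $j,j'$ *conflict* if both lie in $N[i]$ for some $i\in R_j\cup R_{j'}$. Any partition into conflict-free classes is a cover of depth one.

Columns that do not conflict have disjoint intervals. Write $j\prec j'$ if they do not conflict and $I_j$ lies to the left of $I_{j'}$. This relation is transitive, because for $j\prec j'\prec j''$ any interval meeting $I_j$ and $I_{j''}$ also meets $I_{j'}$. By Dilworth's theorem, it suffices to prove $|Q|\le p$ for every nonempty set $Q$ of pairwise conflicting columns.

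Let $j\in Q$ have the smallest right endpoint and $j'\in Q$ the largest left endpoint. If the intervals of $Q$ have a common point, then $Q\subset N[j]$. Otherwise $I_j$ lies to the left of $I_{j'}$. Their conflict gives a row $i\in R_j\cup R_{j'}$ whose interval meets both, and therefore meets every interval of $Q$. In either case some group meets $Q$ in exactly one column. Remove that column and repeat. This produces $|Q|$ distinct groups. ∎

## 3. The construction of covers.

In this section $y=\ln^{(r)}\Delta$ exceeds a large absolute constant, all implied constants are absolute, and $m=\lceil10\ln\Delta\rceil$.

For $\sqrt\Delta\le D\le\Delta+1$, put $q=\lceil D/\ln2\rceil+1$, so that $(1-1/q)^D\ge1/2$. We consider $t\le m$ colorings of the vertices, each with $q$ colors and not necessarily proper. A vertex $v$ is *hidden in* a set $N$ if, in every one of the colorings, some vertex of $N\setminus\{v\}$ has the color of $v$.

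**LEMMA 3.1.** *Choose all colors independently and uniformly. Let $v_1,\dots,v_w$ be distinct, with $w\le2m$, and let $N_1,\dots,N_w$ have size at most $D$. The probability that each $v_k$ is hidden in $N_k$ is at most $(2^{1-t})^w$.*

*Proof.* Consider one coloring and expose the colors of $v_1,\dots,v_w$ in order. Let $\nu$ count those that repeat an earlier color. Then $E4^\nu\le(1+3w/q)^w$.

At least $w-2\nu$ of the $v_k$ have a color that is unique in this list. Each such color must occur in $N_k\setminus\{v_1,\dots,v_w\}$, an event of conditional probability at most $1/2$. These events are increasing functions of disjoint families of the indicators "vertex $u$ has color $c$". The indicators are negatively associated [9], so the probability of the intersection is at most the product of the probabilities.

One coloring therefore contributes a factor at most $2^{-w}E4^\nu\le(e^{3w/q}/2)^w$. The lemma follows because $e^{3wt/q}\le2$. ∎

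Call an edge $\{i,j\}$ *missed* if $j$ is hidden in $N[i]$ and $i$ is hidden in $N[j]$. If the color classes are used as groups, all other edges are determined at stage one.

**LEMMA 3.2.** *(a) Let $N_i\subset N[i]$ and $|N_i|\le D$ for all $i$. If $2^{-t}D\ge m$, the colorings can be chosen so that each $N_i$ has at most $6\cdot2^{-t}D$ members hidden in it. If instead $t=m$, they can be chosen so that there are none.*

*(b) Let $D=\Delta+1$ and $2^{-t}D\ge m$. Let $X_v$ count the ordered pairs $(i,j)$ such that $i\in N[v]$ and $\{i,j\}$ is a missed edge. The colorings can be chosen so that $X_v\le32\cdot4^{-t}D^2$ for all $v$.*

*Proof.* Color at random, and let $X$ count the members of $N_i$ hidden in it. Expand $X^m$ as a sum over sequences of $m$ vertices. By Lemma 3.1, each first occurrence of a vertex contributes a factor $2^{1-t}$. At each position there are at most $D$ new vertices and $m$ old ones. Hence
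$$EX^m\le(2^{1-t}D+m)^m\le(3\cdot2^{-t}D)^m.$$
In the same way, expand $X_v^m$ over sequences $i_1,j_1,\dots,i_m,j_m$. Each vertex must be hidden in the closed neighborhood of its partner at its first occurrence, so
$$EX_v^m\le(2^{1-t}D+2m)^{2m}\le(16\cdot4^{-t}D^2)^m.$$
By Markov's inequality, either of the stated bounds fails at a given vertex with probability at most $2^{-m}\le\Delta^{-6.9}$. The failure depends on colors within distance three, so it is mutually independent of all but $(\Delta+1)^6$ of the others. The local lemma applies.

For $t=m$, the probability that $N_i$ has a hidden member is at most $2^{1-m}(\Delta+1)$. The dependency degree is at most $(\Delta+1)^2$, and the local lemma applies again. ∎

Put $y_k=\ln^{(k)}\Delta$ and $D_k=\Delta/(y_ky_{k+1})$ for $1\le k<r$.

**LEMMA 3.3.** *Let $r\ge2$, let $I$ be a set of rows, and let $Q$ be a set of columns. Suppose that after stage one each $i\in I$ has at most $D_{r-1}$ undetermined elements $\{i,j\}$ with $j\in Q$. Then $O(\Delta)$ further groups determine all these elements by stage $r$.*

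*Proof.* Suppose that at most $D_k$ such elements remain in each row of $I$. Let $N_i$ be the set of their column indices, with $N_i=\emptyset$ for $i\notin I$. Apply Lemma 3.2(a) with $D=D_k$, and add the intersections of the color classes with $Q$ as groups.

If $k\ge2$, take $t=\lceil2y_k\rceil$. The condition $2^{-t}D\ge m$ holds because $y_k\le\ln\ln\Delta$. After the next stage, the number left in each row is at most
$$6\cdot4^{-y_k}\Delta\le\Delta/(e^{y_k}y_k)=D_{k-1}.$$
If $k=1$, take $t=m$, which leaves none. In both cases we add $O(y_kD_k)=O(\Delta/y_{k+1})$ groups. The sum over $k=r-1,\dots,1$ is $O(\Delta)$. ∎

*Proof of the upper bound in Theorem 1.2.* The $\Delta+1$ classes of a proper coloring determine the diagonal at stage one.

Let $r=1$. Use the color classes from Lemma 3.2(b) with $t=\lceil\log_4(\Delta+1)\rceil$, so that $X_v\le32(\Delta+1)$. Call two missed edges close if they have equal or adjacent endpoints. Each is close to at most $64(\Delta+1)$ missed edges. We can therefore divide the missed edges greedily into $O(\Delta)$ classes containing no close pair. For each class, form a group by taking one endpoint $j$ of each edge $\{i,j\}$. This group meets $N[i]$ in $j$ alone, so it determines the edge directly.

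Now let $r\ge2$. Use Lemma 3.2(b) with $t=\lceil\log_4(128y^2e^y)\rceil$, which gives $X_v\le D_{r-1}\Delta/y$. Let $Q$ be the set of vertices on more than $D_{r-1}$ missed edges. Then $|N[v]\cap Q|\le\Delta/y$ for every $v$.

Apply Lemma 3.2(a) to the sets $N[i]\cap Q$, with $D=\Delta/y$ and $\lceil2y\rceil$ colorings, and add the color classes intersected with $Q$. These are $O(\Delta)$ groups. After stage one, every row has at most $D_{r-1}$ undetermined elements in the columns of $Q$, and every row outside $Q$ has at most $D_{r-1}$ altogether. Every element is of one of these two kinds. Two applications of Lemma 3.3 complete the cover.

In both cases the number of groups is
$$t\left(\frac{\Delta}{\ln2}+O(1)\right)+O(\Delta)=\frac{\Delta\,(y+O(\ln y))}{2\ln^22}.\qquad∎$$

## 4. The lower bound.

The hard pattern is a random graph. There are too many families of groups for a direct union bound, so we replace each family by a much shorter description, called a design. Each design gives a nested sequence of sets of edges that should remain undetermined. We show that the last set is large for all admissible designs at once, and that the actual groups can determine only a small part of it.

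Fix $0<\delta<1/8$. Put $\lambda=\ln n$ and $\rho=\lambda^{-6}$, and let $G$ contain each possible edge independently with probability $\rho$. For $a\ge1$ define
$$\theta_0=1,\qquad\theta_1=\tfrac12\exp\Big(-\frac{a\ln^22}{1-4\delta}\Big),\qquad\omega_1=\frac{\delta^2}4,$$
$$\beta_s=\frac a{(\theta_s\omega_s)^2},\qquad\theta_{s+1}=\omega_{s+1}=e^{-7\beta_s}\qquad(s\ge1).$$
Thus
$$\beta_1=64a\delta^{-4}\exp\Big(\frac{2a\ln^22}{1-4\delta}\Big),\qquad\beta_{s+1}=ae^{28\beta_s}.\tag{4.1}$$

**THEOREM 4.1.** *Let $n$ be sufficiently large in terms of $\delta$ alone, and suppose that $\beta_r\le n^{1-\delta}$. With probability at least $1-e^{-n}$, the graph $G$ has no cover of depth $r$ with $p=\lfloor a\rho n\rfloor$ groups.*

We assume these hypotheses until the theorem is proved. By (4.1), they imply $a\le2\lambda$, $r\le\ln^*n$, and $\beta_s\le\lambda$ for $s<r$. Hence
$$p\le2n\lambda^{-5},\qquad\theta_s\omega_s\ge\lambda^{-1/2}\quad(1\le s<r),\qquad(\theta_r\omega_r)^2\ge n^{\delta-1}.\tag{4.2}$$
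Define also
$$L_0=1,\qquad M_s=\lceil\lambda\rceil^{10}L_s^2,\qquad L_{s+1}=M_s^2L_s.$$
Since $r\le\ln^*n$,
$$L:=L_r=\prod_{s<r}M_s^2=\lceil\lambda\rceil^{5^{r+1}-5}=n^{o(1)}.\tag{4.3}$$

We need a weighted form of the known tail bound for read-$k$ families [12].

**LEMMA 4.2.** *Let $X=\sum_\alpha w_\alpha X_\alpha$ be a finite sum, where $w_\alpha\ge0$ and each $X_\alpha\in\{0,1\}$ is a function of some members of a family of independent variables. If each variable is used by terms of total weight at most $K$, then*
$$\Pr(X\le EX/2)\le e^{-EX/(8K)},\qquad\Pr(X\ge x)\le e^{(2EX-x)/K}.$$

*Proof.* Finner's generalized Hölder inequality [11] gives
$$Ee^{tX/K}\le\prod_\alpha(Ee^{tX_\alpha})^{w_\alpha/K}\le\exp\big((e^t-1)EX/K\big).$$
Apply Markov's inequality with $t=-1$ and with $t=1$. ∎

A *design* consists of vertex sets $W_0\supset\dots\supset W_r$ and sets $T_{s,l}\subset W_s$, for $0\le s<r$ and $1\le l\le p$. We require that $|T_{s,l}|\le M_s$, and that each vertex lie in $T_{s,l}$ for at most $M_s$ values of $l$. Call $T_{s,l}$ *full* if its size is $M_s$, and *short* otherwise. The design *represents* $c_1,\dots,c_p$ if
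$$T_{s,l}\subset c_l\cap W_s,\qquad|T_{s,l}|=\min\{M_s,|c_l\cap W_s|\}.$$

Put $V_s=W_s\setminus W_{s+1}$ and $V_{<s}=W_0\setminus W_s$. For a vertex set $J$, define $F_0(J)=W_0$ and
$$F_{s+1}(J)=\{j\in F_s(J)\cap W_{s+1}:\ \text{every short }T_{s,l}\ni j\text{ meets }J\cap V_s\cap F_s(J)\}.\tag{4.4}$$
Informally, $F_s(J)$ is a set of columns that the elements in $J$ protect for $s$ stages within one row. It increases with $J$ and depends only on $J\cap V_{<s}$.

Let $J^*$ contain each vertex of $V_s$ with probability $\rho\theta_s$, for all $s<r$, independently. The design is *admissible* if, for $1\le s\le r$,
$$|W_s|\ge\omega_sn\qquad\text{and}\qquad\Pr(j\in F_s(J^*))\ge2\theta_s\quad\text{for all }j\in W_s.\tag{4.5}$$
Neither admissibility nor representation involves $G$.

**LEMMA 4.3.** *Every family of $p$ groups is represented by an admissible design.*

*Proof.* We first describe how to prune a vertex set $W$. For $v\in W$ let
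$$w(v)=\sum_{l:\,v\in c_l}\frac1{|c_l\cap W|}.$$
While some $w(v)$ exceeds $\lambda^{-2}$, delete that vertex and recompute. A deletion lowers
$$\sum_l\Big(1+\frac12+\dots+\frac1{|c_l\cap W|}\Big)$$
by exactly $w(v)$. This quantity starts at no more than $p(1+\lambda)$, so at most $4n/\lambda^2$ vertices are deleted. Afterwards every nonempty $c_l\cap W$ has at least $\lambda^2$ members.

If $W_s$ has been pruned, suitable sets $T_{s,l}$ exist. Indeed, give each pair $(l,v)$ with $v\in c_l\cap W_s$ the weight $\min\{1,M_s/|c_l\cap W_s|\}$. The weights at $l$ sum to the required size of $T_{s,l}$, and those at $v$ sum to at most $M_sw(v)\le M_s$. The integrality theorem for network flows replaces the weights by zeros and ones with the same properties.

Let $W_0$ be obtained by pruning the set of all vertices, so that $|W_0|\ge(1-\delta)n$. Suppose that the design has been built through $W_s$ and the $T_{s,l}$, where $s<r$. The distribution of $F=F_s(J^*)$ is then fixed. For $V\subset W_s$, let $J'$ contain each vertex of $V$ with probability $\rho\theta_s$, independently of the other vertices and of $F$. Say that $j$ *survives* if $j\in F\setminus V$ and every short $T_{s,l}\ni j$ meets $J'\cap F$.

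We claim that $V$ can be chosen so that
$$\text{at least }2\omega_{s+1}n\text{ vertices each survive with probability at least }2\theta_{s+1}.\tag{4.6}$$
Given this, take those vertices as $W_{s+1}$, pruning them if $s+1<r$. By (4.2), at least $\omega_{s+1}n$ remain. Since $V\subset V_s$, condition (4.5) holds at $s+1$.

To prove (4.6), put $\psi(x)=-\ln(1-e^{-x})$. The elementary inequality $\ln u\,\ln(1-u)\le\ln^22$, for $0<u<1$, says that
$$x\psi(x)\le\ln^22.\tag{4.7}$$

First let $s=0$. For $j\in W_0$, let $\kappa_j$ be the sum of $\psi((1-2\delta)\rho|T_{0,l}|)$ over the short sets containing $j$. By (4.7),
$$\sum_j\kappa_j\le\frac{an\ln^22}{1-2\delta}.$$
So at most $n(1-4\delta)/(1-2\delta)\le(1-2\delta)n$ vertices have $\kappa_j>a\ln^22/(1-4\delta)$. At least $\delta n$ vertices of $W_0$ therefore have $e^{-\kappa_j}\ge2\theta_1$.

Put each vertex of $W_0$ into $V$ independently with probability $1-\delta$. By Chernoff's bounds, with positive probability at least $\delta^2n/2=2\omega_1n$ of those vertices lie outside $V$, and $|T_{0,l}\cap V|\ge(1-2\delta)|T_{0,l}|$ for every $l$. The second assertion uses the lower bound $\lambda^2$ on nonempty sets. Fix such a $V$. By Harris's inequality, each $j\in W_0\setminus V$ survives with probability at least $e^{-\kappa_j}$. This proves (4.6) for $s=0$.

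Now let $s\ge1$. Since $E|F|\ge2\theta_s|W_s|$, we have $|F|\ge\theta_s\omega_sn$ with probability at least $\theta_s$. Condition on such an $F$, and let $V$ be a uniformly random subset of $W_s$, independent of $F$.

At most $p$ vertices are the only member of some $T_{s,l}\cap F$. By (4.2), $F$ has at least $\theta_s\omega_sn/2$ other vertices. For each such $j$, every $T_{s,l}\ni j$ contains at least $|T_{s,l}\cap F|/2$ vertices of $F\setminus\{j\}$. Harris's inequality shows that $j$ survives with probability at least $\frac12e^{-\kappa_j}$, where now
$$\kappa_j=\sum_{l:\,j\in T_{s,l}}\psi\big(\rho\theta_s|T_{s,l}\cap F|/4\big).$$
By (4.7), these numbers sum to at most $2an/\theta_s$, so their average is at most $4\beta_s$. Apply Jensen's inequality and remove the conditioning on $F$. The expected number of survivors is at least
$$\frac{\theta_s^2\omega_sn}4e^{-4\beta_s}\ge\frac{n}{4\beta_s}e^{-4\beta_s}\ge4ne^{-7\beta_s}=4\theta_{s+1}n.$$
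Fix a $V$ for which the expectation is at least this large. Vertices with survival probability below $2\theta_{s+1}$ contribute at most $2\theta_{s+1}n$ to it. Since $\omega_{s+1}=\theta_{s+1}$, this gives (4.6). ∎

We now bring in the graph. An element can protect others in its row only if it has not been determined from its other row. Fix a design, and let the *level* of $i\in W_0$ be the largest $s$ with $i\in W_s$. In order of increasing level, define
$$A_i=\bigcup_{t<\operatorname{level}(i)}\{v\in V_t:\ i\in F_t(J_v)\},\qquad J_i=A_i\cap N[i].$$
Let $G_s$ consist of the edges $\{i,j\}$ of $G$ inside $W_s$ with $j\in F_s(J_i)$ and $i\in F_s(J_j)$. Then $G_{s+1}\subset G_s$, and all these sets increase with $G$.

**LEMMA 4.4.** *For a fixed admissible design, $0\le s\le r$, and distinct $i,j\in W_s$,*
$$\Pr(\{i,j\}\in G_s)\ge\rho\theta_s^2.$$

*Proof.* The case $s=0$ is clear. Let $R$ contain each vertex independently with probability $\rho$. For $j\in W_s$ put
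$$\phi_{s,j}(A)=\Pr\nolimits_R\big(j\in F_s(A\cap R)\big).$$
This is an increasing function of $A\cap V_{<s}$. Let $A^*$ contain each vertex of $V_t$ with probability $\theta_t$, for all $t<r$, independently. Then $A^*\cap R$ is distributed as $J^*$, so $E\phi_{s,j}(A^*)\ge2\theta_s$ for $s\ge1$.

Write $\phi_{s,j}(A^*)$ as a sum of indicators over the possible values of $R$, weighted by their probabilities. The terms that use the membership of a given vertex in $A^*$ have total weight at most $\rho$. Lemma 4.2 and (4.2) give
$$\Pr\big(\phi_{s,j}(A^*)<\theta_s\big)\le e^{-\theta_s/(4\rho)}\le e^{-\lambda^5}\qquad(1\le s<r).\tag{4.8}$$

Take the vertices in order of increasing level, and expose the edges from each to the lower levels. When $v\in V_t$ is reached, $A_v$ is already known. For $u\in W_{t+1}$, the conditional probability that $v\in A_u$ is $\phi_{t,u}(A_v)$. Call $(v,u)$ *exceptional* if this number is less than $\theta_t$. Let $\mathcal E_s$ be the event that there is an exceptional pair with $v\in V_{<s}$. Note that $\mathcal E_1$ is empty.

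Fix $u\in W_s$, and consider the set
$$\tilde A=\{v\in V_{<s}:\ v\in A_u\text{ or }(v,u)\text{ is exceptional}\}.$$
Each $v\in V_t$, $t<s$, enters $\tilde A$ with conditional probability at least $\theta_t$. Hence $\tilde A$ stochastically dominates $A^*\cap V_{<s}$. Outside $\mathcal E_s$, it equals $A_u\cap V_{<s}$.

For $1\le s<r$, $u\in V_s$ and $j\in W_{s+1}$, it follows from (4.8) that the event "$(u,j)$ is exceptional and $\mathcal E_s$ does not occur" has probability at most $e^{-\lambda^5}$. Considering an exceptional pair of lowest level, we obtain
$$\Pr(\mathcal E_r)\le n^2e^{-\lambda^5}\le1/n.$$

Finally, let $1\le s\le r$ and $i,j\in W_s$. The set $A_i\cap V_{<s}$ depends only on edges inside $V_{<s}$, so it is independent of the edges from $i$ to $V_{<s}$. Domination gives
$$\Pr(j\in F_s(J_i))=E\phi_{s,j}(A_i)\ge2\theta_s-1/n\ge\theta_s.$$
The events $j\in F_s(J_i)$, $i\in F_s(J_j)$ and $\{i,j\}\in G$ are increasing. Harris's inequality completes the proof. ∎

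The definition (4.4) ignores full sets. To account for them, call $(i,l)$ *weak at level $s$* if $i\in W_s$, the set $T_{s,l}$ is full, and fewer than two of its vertices are joined to $i$ in $G_s$. Let $Y_s$ be the number of such pairs.

**LEMMA 4.5.** *With probability at least $1-e^{-n}$, every admissible design satisfies*
$$|G_r|>nL^6,\qquad Y_s<nL^3\quad(0\le s<r).\tag{4.9}$$

*Proof.* Fix an admissible design. Put $\Gamma_0(j)=\{j\}$. Let $\Gamma_{s+1}(j)$ be the union of the $\Gamma_s(v)$, where $v$ equals $j$ or lies with $j$ in some $T_{s,l}$. This relation between $v$ and $j$ is symmetric, and relates each vertex to at most $M_s^2$ vertices. By induction, a given vertex lies in $\Gamma_s(j)$ for at most $L_s$ values of $j$.

For $i,j\in W_s$, the event $j\in F_s(J_i)$ depends only on the possible edges between $\Gamma_s(i)$ and $\Gamma_s(j)$. This also follows by induction. By (4.4), the event at $s+1$ is decided by the event at $s$ together with the events
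$$\{i,v\}\in G,\qquad i\in F_s(J_v),\qquad v\in F_s(J_i),$$
for the $v\in V_s$ that lie with $j$ in some $T_{s,l}$. Consequently, each possible edge is used by the event $\{i,j\}\in G_s$ for at most $2L_s^2$ ordered pairs $(i,j)$.

Let $T_{s,l}$ be full and $i\in W_s$. By Lemma 4.4, the expected number of its vertices joined to $i$ in $G_s$ is at least
$$(M_s-1)\rho\theta_s^2\ge\lambda^3L_s^2/2.$$
Lemma 4.2 with $K=2L_s^2$ shows that $(i,l)$ is weak with probability at most $e^{-\lambda^3/32}\le n^{-2}$. Thus $EY_s\le1$. Each possible edge is used by at most $2L_s^2M_s\le L$ of the indicators in $Y_s$. A second application of Lemma 4.2 gives
$$\Pr(Y_s\ge nL^3)\le e^{-nL^2/2}.$$

By Lemma 4.4, (4.2) and (4.3),
$$E|G_r|\ge\rho\theta_r^2\binom{|W_r|}2\ge\frac{\rho n^{1+\delta}}3\ge2nL^6.$$
Lemma 4.2 with $K=2L^2$ gives $\Pr(|G_r|\le nL^6)\le e^{-nL^2/2}$.

Since $\sum_{s<r}M_s\le L^{1/2}$, the number of designs is at most
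$$(r+2)^n(n+1)^{p\sum_{s<r}M_s}\le e^{nL}.$$
The total probability of failure is at most $(r+1)e^{nL-nL^2/2}\le e^{-n}$. ∎

*Proof of Theorem 4.1.* Let $G$ satisfy the conclusion of Lemma 4.5, and let $c_1,\dots,c_p$ be any groups. Choose an admissible design representing them. Put $Z_s=G_s\setminus U_s$, so that $Z_0=\emptyset$.

Consider an edge $\{i,j\}\in Z_{s+1}\setminus Z_s$. It is determined at stage $s+1$, say by equation $(i,l)$. Different edges require different equations. At most $Y_s$ of these equations are weak pairs at level $s$. For each of the others we claim that there is a vertex $v$ with
$$v\in T_{s,l}\setminus\{j\},\qquad\{i,v\}\in G_s.\tag{4.10}$$
If $T_{s,l}$ is full, this holds because $(i,l)$ is not weak. If it is short, it equals $c_l\cap W_s$ and contains $j$. Since $j\in F_{s+1}(J_i)$, it also contains some $v\in J_i\cap V_s\cap F_s(J_i)$. Then $\{i,v\}\in G_s$ by the definition of $J_i$, and $v\ne j$ because $j\in W_{s+1}$.

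As equation $(i,l)$ determines $\{i,j\}$, the edge in (4.10) is not in $U_s$. It therefore belongs to $Z_s$. A given edge of $Z_s$ arises in this way from at most $2M_s$ equations. Hence
$$|Z_{s+1}|\le(1+2M_s)|Z_s|+Y_s\le M_s^2|Z_s|+nL^3.$$
By (4.3) and (4.9), $|Z_r|\le rnL^4<|G_r|$. Some edge of $G_r$ lies in $U_r$, so the groups are not a cover of depth $r$. ∎

*Proof of the lower bound in Theorem 1.2.* We may assume $\epsilon\le1/2$. Take
$$\delta=\frac{\epsilon}{12},\qquad a=\frac{(1-6\delta)y}{2\ln^22}.$$
For $y$ large in terms of $\epsilon$, we have $a\ge1$, and (4.1) gives
$$\beta_1\le64a\delta^{-4}e^{(1-2\delta)y}\le(e^y)^{1-\delta}.$$
If $\beta_s\le u^{1-\delta}$ with $u\ge y$, then $\beta_{s+1}\le e^{29\beta_s}\le(e^u)^{1-\delta}$. The threshold on $y$ needed here does not depend on $s$. Induction gives $\beta_r\le\Delta^{1-\delta}$.

Let $n$ be the largest integer with $n/\ln^6n\le(1-\epsilon/4)\Delta$. Then $\Delta\le n\le\Delta^2$ and $\rho n\ge(1-\epsilon/4)\Delta-1$. By Chernoff's bound, $G$ has maximum degree at most $\Delta$ with probability tending to one. Theorem 4.1 applies as well. Since a smaller cover could be padded with empty groups, we conclude that
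$$P_r(\Delta)>a\rho n\ge(1-\epsilon)\frac{\Delta y}{2\ln^22}.\qquad∎$$

## 5. Concluding remarks.

Overlap reduces the worst-case period of direct element correction from $\Delta^{3/2+o(1)}$ to $(1+o(1))\Delta\ln\Delta/(2\ln^22)$, and no choice of groups reduces it further. One stage of substitution replaces $\ln\Delta$ by $\ln\ln\Delta$. No fixed number of stages gives a period of order $\Delta$, but $\ln^*\Delta$ stages do, whatever the dimension.

These are asymptotic statements about the worst pattern. The thresholds in the proofs are large, and we make no claim about performance for small $\Delta$. Formula (2.1) is the limit of the estimate $\tau_p$; a particular function may converge faster. We have not determined the second-order term in (1.3).
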